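# A power-law threshold for hard classification in modular restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the modular restricted Boltzmann machine (RBM) of Agliari, Lepre and Roscani, with $L$ modules of $N$ visible neurons and empirical-mean weights, on their hard classification task: every module is queried with the same mixture of $L$ out of $K$ archetypes. We show that the low-load description of this task can fail long before $K$ is of order $N$. Let $K=N^\alpha$, and suppose that the mixture is linearly unstable and that the temperature avoids one critical value. We find an explicit exponent $\gamma$ with two properties. For $\alpha<\gamma$, the machine leaves the mixture as if it stored only the $L$ constituents. For $\alpha>\gamma$, all hidden activations become negligible within $O(\ln N)$ sweeps, and the query is not classified during the first $N^{\epsilon}$ sweeps. The second statement needs no further assumption for noiseless examples and odd $L$, and holds under an explicit inequality otherwise. For noiseless examples and odd $L$, we also prove $\gamma=O(1/L)$ at fixed temperature and total inhibition. Two noiseless examples show that the threshold separates success from failure. In one, $L=3$ and $\gamma\approx0.37$. In the other, $L=2$, and the probability of reaching the label code drops from one to zero, even if exponentially many sweeps are allowed.

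## 1 Introduction

The statistical mechanics of associative memory distinguishes two regimes, according to whether the number $K$ of stored patterns is proportional to the number $N$ of neurons or negligible with respect to it. In the second, low-load regime, the Hopfield model [1] and its dual RBM [2] are described by equations for a few overlaps, in which $K$ does not appear [3]. Near a stable state this is justified, because the patterns that are not being retrieved contribute a noise of size $\sqrt{K/N}$ which stays small. Near an unstable state that noise may be amplified.

Pattern disentanglement relies on an instability. In the networks introduced in [4], and extended to noisy examples in [5], $L$ Hopfield modules with anti-Hebbian mutual couplings start from a common mixture and are meant to separate, each retrieving one constituent. Agliari, Lepre and Roscani [6] turn these networks into modular RBMs. For simple classification, they prove that the empirical-mean weights are a mean fixed point of contrastive divergence as long as $\ln K=o(N)$. For hard classification, where the query is a mixture, they simulate the machine with $K=3,5,10$, compare it with the boundaries of [5], and leave an analytical treatment open.

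In this work we determine how many archetypes can be stored before they interfere with the escape from the mixture. The answer is a power $N^\gamma$, typically sublinear, whose exponent is fixed by two instability rates. Above it the modules do separate, but along the archetypes that are absent from the query. They then reach a state in which no hidden neuron is macroscopically active, and they stay there for at least a power of $N$ sweeps. We prove this for noiseless examples and odd $L$ whenever the mixture is unstable, one critical temperature aside, and in the remaining cases under an explicit condition.

The stability of mixtures was studied in [3] for one module and in [4, 5] for several. These analyses ask whether some direction is unstable, whereas our threshold depends on which of two unstable directions saturates first. Mixtures in a single network with growing $K$ are treated rigorously in [7], and the classical deterministic laws for the overlaps, valid for $K\ll\sqrt N$, are reviewed in [8]. The closest observation is in [9], where pairwise modular networks are found numerically to fail at $K$ proportional to $N$. To our knowledge, failure at vanishing load has not been established before.

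Section 2 describes the model and the two rates. Section 3 states the threshold theorem, and Section 4 gives two examples in which success below the threshold is also proved. Proofs are in Appendices A and B.

## 2 The Model

Throughout, $L\ge2$, $0<\lambda<(L-1)^{-1}$, $\beta>0$, the dataset quality $r\in(0,1]$ and the number $M$ of examples per archetype are fixed. We let $N\to\infty$ with
$$K=\lfloor N^\alpha\rfloor,\qquad 0<\alpha<1 .$$

The archetypes $\xi^\mu\in\{\pm1\}^N$ have independent uniform entries. An example of $\xi^\mu$ is obtained by flipping each entry independently with probability $(1-r)/2$. As in [6], all modules share the weights
$$w_i^\mu=\frac1{rM}\sum_{m=1}^M\eta_i^{\mu,m},$$
where $\eta^{\mu,m}$ are the training examples. These weights are i.i.d., symmetric and bounded, with variance $v=1+\rho$, where $\rho=(1-r^2)/(Mr^2)$. We write $w_i=(w_i^\mu)_{\mu\le K}$, and $w$ for a generic copy of this vector.

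The coupling matrix $g$ has diagonal entries $1$ and off-diagonal entries $-\lambda$. If $P$ is the projector of $\mathbb R^L$ onto vectors with zero sum, then
$$g=g_0(I-P)+g_1P,\qquad g_0=1-\lambda(L-1),\qquad g_1=1+\lambda .$$

We rescale the hidden layers as $x=z/\sqrt N$. This is an $L\times K$ matrix with one row $x^a$ per module, and $|\cdot|$ denotes the Euclidean or Frobenius norm. The alternating Gibbs sweeps of [6] read
$$x_t^a=\sum_b g_{ab}\frac1N\sum_i w_i\sigma^b_{t,i}+\frac{\zeta_t^a}{\sqrt N},\qquad \mathbb E[\sigma^a_{t+1,i}\mid x_t]=\tanh(\beta w_i\cdot x_t^a).\tag{2.1}$$
The spins $\sigma^a_{t+1,i}\in\{\pm1\}$ are conditionally independent, and the columns of $\zeta_t$ are independent with law $\mathcal N(0,g/\beta)$.

Let $S=\{1,\dots,L\}$. In the hard task, every visible layer starts from the same query $\sigma_0$, the sitewise majority of one fresh example of each archetype in $S$. For even $L$, ties are broken by fair coins. The *label code* of distinct labels $(\mu_1,\dots,\mu_L)$ is the matrix with rows $\sum_bg_{ab}e_{\mu_b}$.

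**Definition 1.** The machine *classifies at sweep $t$ with threshold $\theta$* if there is a permutation $\pi$ of $S$ with $x^a_{t,\pi(a)}>\theta$ for every $a$.

This is the criterion of [6], where $\theta=0.9$, applied to a single run.

### 2.1 The mixture state and its instabilities

Replacing site averages by expectations in (2.1) gives the map $x\mapsto gf(x)$, where
$$f(y)=\mathbb E[w\tanh(\beta w\cdot y)]$$
acts row by row. Let $W=\sum_{\mu\in S}w^\mu$, let $Z$ be an independent standard Gaussian, and set
$$A(s,u)=\beta v\,\mathbb E\operatorname{sech}^2\!\big(\beta(sW+\sqrt v\,uZ)\big),\qquad B(s,u)=\frac{\mathbb E\big[W\tanh\big(\beta(sW+\sqrt v\,uZ)\big)\big]}{Ls},$$
with $B(0,u)=A(0,u)$ by continuity.

The deterministic orbit $y_t$ issued from the query has all rows equal to $s_t\mathbf 1_S$, where
$$s_0=g_0\mathbb E[w_1^1\sigma_{0,1}]>0,\qquad s_{t+1}=g_0B(s_t,0)s_t .$$
By Cauchy–Schwarz, $s_t\le\sqrt{v/L}$. The map for $s_t$ is increasing and strictly concave, with slope $\beta vg_0$ at zero. We assume $\beta vg_0\ne1$. Then $s_t$ converges exponentially to a limit $s_*$, which is positive exactly when $\beta vg_0>1$. We call the corresponding matrix $y_*$ the mixture state.

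As in [3], the Jacobian $H(s)=\nabla f(s\mathbf 1_S)$ has three eigenvalues:

- $H_{\rm in}(s)=\frac\beta2\mathbb E[(w^1-w^2)^2\operatorname{sech}^2(\beta sW)]$, on zero-sum vectors supported on $S$;
- $H_{\rm out}(s)=A(s,0)$, on the coordinates outside $S$;
- a positive eigenvalue along $\mathbf 1_S$, which is at most $H_{\rm out}(s)$ by Chebyshev's association inequality.

Differences between modules therefore grow at the rates
$$\kappa_{\rm in}=g_1H_{\rm in}(s_*),\qquad\kappa_{\rm out}=g_1H_{\rm out}(s_*).$$
The mixture is linearly unstable when $\kappa:=\max\{\kappa_{\rm in},\kappa_{\rm out}\}>1$. In that case we define
$$\gamma:=1-\frac{\ln\max\{1,\kappa_{\rm out}\}}{\ln\kappa},\qquad t_*:=\frac{\ln N}{2\ln\kappa}.\tag{2.2}$$

## 3 Analytical Results

The negative part of our theorem uses the condition
$$g_0B(s,u)<g_1A(s,u)\qquad\text{for all }0\le s\le s_*,\ u\ge0.\tag{M}$$
It says that, once the modules have begun to separate outside $S$, that component keeps growing relative to the mixture.

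**Theorem 1.** *Assume $\beta vg_0\neq1$ and $\kappa>1$. There are $\epsilon,C>0$, depending on $\alpha$ and on the fixed parameters, such that the following hold with probability tending to one.*

*(i) Let $\alpha<\gamma$. Let $x_t^\circ$ be the hidden state, padded with zeros, of the machine that stores only the archetypes in $S$. Under a suitable coupling,*
$$|x_t-x_t^\circ|\le N^{-\epsilon}\qquad\text{for all }t\le(1+\epsilon)t_* .$$

*(ii) Let $\alpha>\gamma$ and assume (M). Then*
$$\max_{a,b,\mu}|x^a_{t,\mu}-x^b_{t,\mu}|\le N^{-\epsilon}\quad\text{for all }t\le N^\epsilon,$$
$$\max_{a,\mu}|x^a_{t,\mu}|\le N^{-\epsilon}\quad\text{for all }C\ln N\le t\le N^\epsilon .$$
*In the latter range $|x_t^a|=u_*+o(1)$, where $u_*>0$ solves $g_1A(0,u_*)=1$. During the first $N^\epsilon$ sweeps the machine does not classify with any fixed threshold $\theta>\sqrt{v/L}$.*

Condition (M) is immediate when $s_*=0$. The next statement covers the other cases. Note that $\alpha>\gamma$ already forces $\kappa_{\rm out}>1$.

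**Proposition 1.** *Let $s_*>0$. Condition (M) holds in each of the following cases:*

*(a) $r=1$, $L$ is odd and $\kappa_{\rm out}>1$;*

*(b) $r$ and $L$ are arbitrary, and $\ \mathbb E[w^1\sinh(2\beta s_*w^1)]<2\beta s_*v\,g_1/g_0$.*

**Corollary 1.** *Let $r=1$, $L$ odd, $\beta g_0\ne1$ and $\kappa>1$. Then Theorem 1(ii) holds without assuming (M), and*
$$\gamma\le\frac{\ln(1+1/L)}{\ln\kappa}.$$
*In particular, $\gamma=1$ is possible only if $\kappa\le1+1/L$. At fixed $\beta$ and fixed $\Lambda=\lambda(L-1)\in(0,1)$,*
$$\gamma\le\frac{1+o(1)}{L\,\ln\frac1{1-\Lambda}}\qquad(L\to\infty).$$

The exponent comes from comparing two times. The useful perturbation has a bounded number of components, so it starts at size $N^{-1/2}$ and saturates after about $t_*$ sweeps. The perturbation outside $S$ grows more slowly, but it has $K-L$ components and starts at size $\sqrt{K/N}$. The two saturation times coincide at $K=N^\gamma$. If the outside perturbation saturates first, it erases the mixture, and with it the instability that was amplifying the useful one.

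The failure is caused by the relaxation, and not by a lack of information. At $t=0$ the hidden layer equals $s_0+o(1)$ on $S$ and $o(1)$ elsewhere, so it identifies the constituents for every $\alpha<1$. By Corollary 1, assigning them to the modules within $N^{o(1)}$ sweeps requires $N\ge K^{cL}$, for large odd $L$ at fixed $\beta$ and $\Lambda$.

**Remark 1.** Escape along the most unstable direction in logarithmic time is classical in fixed dimension [10]. Here the dimension grows, and the same weights are reused at every sweep. We control this dependence in Lemma 2 by deleting one direction, as in leave-one-out analyses [11], and paying for the deletion by a change of measure, in the spirit of [12].

## 4 Explicit examples

Theorem 1(i) reduces success below the threshold to a problem in fixed dimension. The following criterion reduces it to two dimensions. Let $\mathcal Y$ be the plane of matrices that vanish outside $S$ and have diagonal entries $p$ and off-diagonal entries $q$ on $S$. This plane is invariant under $gf$.

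**Proposition 2.** *Under the assumptions of Theorem 1(i), suppose that $gf$ has a fixed point $x_*\in\mathcal Y$ at which its Jacobian has norm less than one. Suppose that $x_*$ attracts every point of $\mathcal Y$ that is close enough to $y_*$ and has $p>q$. Then, with probability bounded away from zero, $x_t=x_*+o(1)$ for all $2t_*\le t\le N$, up to a permutation of the modules. For $L=2$ the probability tends to one.*

**Theorem 2.** *Let $r=1$.*

*(a) Take $L=3$, $\beta=5$, $\lambda=1/4$ and $\theta=0.9$. Then $0<\gamma<1$. If $\alpha<\gamma$, with probability bounded away from zero the machine classifies at every sweep $2t_*\le t\le N$. If $\alpha>\gamma$, with probability tending to one it classifies at no sweep $t\le N^\epsilon$.*

*(b) Take $L=2$ and $\pi/2-1<\lambda<1$. There is $\vartheta>0$ such that, for every sufficiently large $\beta$, we have $0<\gamma<1$ and the following hold with probability tending to one. If $\alpha<\gamma$, then $x_t$ is within $\vartheta$ of a label code of $S$ for all $2t_*\le t\le N$. If $\alpha>\gamma$, then $x_t$ is not within $\vartheta$ of any label code for $t\le e^{cN}$, for some $c>0$.*

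Closeness to a label code, used in (b), is a stricter notion of success than Definition 1.

For $L=3$ and $r=1$, the number $h=\beta s_*$ solves $h=\frac{\beta g_0}4(\tanh h+\tanh3h)$, and
$$\kappa_{\rm in}=\beta g_1\operatorname{sech}^2h,\qquad\kappa_{\rm out}=\tfrac{\beta g_1}4\big(3\operatorname{sech}^2h+\operatorname{sech}^23h\big).\tag{4.1}$$
At $\beta=5$, the value used for the hard task in [6], these formulas give the following rounded values.

| $\lambda$ | 0.22 | 0.25 | 0.30 | 0.35 |
|---|---|---|---|---|
| $\kappa_{\rm in}$ | 1.56 | 2.14 | 3.47 | 5.19 |
| $\kappa_{\rm out}$ | 1.17 | 1.61 | 2.64 | 4.16 |
| $\gamma$ | 0.64 | 0.37 | 0.22 | 0.13 |

The mixture is unstable for $\lambda\gtrsim0.18$, but $\gamma=1$ only up to $\lambda\approx0.205$, and $\gamma=0$ for $\lambda>0.4$. At $N=5000$ and $\lambda=0.3$ one has $N^\gamma\approx6$, within the range of $K$ simulated in [6]. This comparison is only indicative, since the theorem gives no prefactor.

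## 5 Conclusions

The simple-classification theorem of [6] tolerates a nearly exponential number of archetypes. With the same weights, hard classification in logarithmic time is limited to $N^\gamma$ archetypes, under the assumptions of Theorem 1. For noiseless examples and odd $L$, the low-load picture extends to all $\alpha<1$ only in a thin strip along the instability line of the mixture.

We have treated Gibbs sweeps without an external field, and we have not considered $\alpha=\gamma$. For $L\ge3$, failure is proved only for $N^\epsilon$ sweeps. Whether a later escape can still produce the correct labels remains open.

## Appendix A: Condition (M)

**Proof of Proposition 1(b).** Fix $0<s\le s_*$ and put $h=\beta s$. Let $y$ be the argument of the hyperbolic functions in $A$ and $B$, with the term $hw^1$ removed. Averaging over the sign of $w^1$ replaces $w^1\tanh(y+hw^1)$ and $\operatorname{sech}^2(y+hw^1)$, respectively, by
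$$\frac{w^1\sinh2hw^1}{\cosh2y+\cosh2hw^1},\qquad\frac{2(1+\cosh2y\cosh2hw^1)}{(\cosh2y+\cosh2hw^1)^2}\ge\frac2{\cosh2y+\cosh2hw^1}.$$
Chebyshev's association inequality in $|w^1|$ then gives
$$\frac{B(s,u)}{A(s,u)}\le\frac{\mathbb E[w^1\sinh2hw^1]}{2hv}.\tag{A.1}$$
The right-hand side increases with $h$, and $B/A=1$ at $s=0$. ∎

**Proof of Proposition 1(a).** Since $B(s_*,0)=1/g_0$, we have $A(s_*,0)/B(s_*,0)=\kappa_{\rm out}g_0/g_1>g_0/g_1$. It therefore suffices to prove
$$\frac{A(s,u)}{B(s,u)}\ge\frac{A(s_*,0)}{B(s_*,0)}\qquad(0<s\le s_*,\ u\ge0).\tag{A.2}$$

*Step 1: a fourth-moment inequality.* For $T>0$, tilt the law of $W$ by $e^{-W^2/2T}$, and let $m_2,m_4$ be the moments of the tilted law $p$. We claim that $m_4\le3m_2^2$.

Between the positive odd values $W$ and $W+2$, the logarithm of the binomial weight has slope $-\operatorname{artanh}\big(\tfrac{W+1}{L+1}\big)/(2(W+1))$ as a function of $W^2$. This slope decreases, so $\ln p$ is concave in $W^2$.

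Choose $k>0$ so that the law $p'\propto e^{-kW^2}$ on all odd integers also has second moment $m_2$. By concavity, $p\ge p'$ exactly when $W^2$ lies in some interval $[c_1,c_2]$. Hence $\sum(p-p')(W^2-c_1)(W^2-c_2)\le0$, so $m_4$ is at most the fourth moment of $p'$.

By Poisson summation and Jacobi's triple product, the moment generating function of $p'$ at $h$ is proportional to
$$e^{h^2/4k}\prod_{n\ge1}\big|1-q^{2n-1}e^{i\pi h/2k}\big|^2,\qquad q=e^{-\pi^2/4k}.$$
The logarithm of the $n$-th factor is $-2\sum_{j\ge1}j^{-1}q^{(2n-1)j}\cos(j\pi h/2k)$, whose fourth derivative at zero is negative. So $p'$ has negative fourth cumulant, which proves the claim.

*Step 2: a Gaussian mixture.* The logistic law is a Gaussian scale mixture [13]. Precisely, $\tanh y=\mathbb E\operatorname{sign}(y+\sqrt{V/2}\,Z)$, where $V$ is independent of $Z$ and
$$\mathbb P(V\le y)=\sum_{n\in\mathbb Z}(-1)^ne^{-n^2y}=\prod_{n\ge1}\tanh(ny/2).$$
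Let $\varphi_T$ be the $\mathcal N(0,T)$ density and define
$$I_1(T)=\mathbb E\varphi_T(W),\qquad I_2(T)=\frac1L\mathbb E\Big[W\int_0^W\varphi_T\Big].$$
Then $A/B=\mathbb EI_1(\mathsf T)/\mathbb EI_2(\mathsf T)$, where $\mathsf T=(u^2+V/2\beta^2)/s^2$.

Differentiating in $T$ gives
$$I_2'=-\frac{I_1m_2}{2LT}<0,\qquad\frac{I_1'}{I_2'}=L\Big(\frac1{m_2}-\frac1T\Big),\qquad m_2'=\frac{m_4-m_2^2}{2T^2}.$$
By Step 1, $I_1'/I_2'$ is nondecreasing. Both $I_1$ and $I_2$ vanish at infinity, so Fubini's theorem shows that $A/B$ is the average of $I_1'/I_2'$ under the weight $|I_2'(T)|F_{s,u}(T)\,dT$. Here
$$F_{s,u}(T)=\mathbb P(\mathsf T\le T)=\prod_{n\ge1}\tanh\big(n\beta^2(s^2T-u^2)_+\big).$$
The ratio $F_{s,u}/F_{s_*,0}$ is nondecreasing in $T$. Indeed, where it is positive, the logarithmic derivatives of the $n$-th factors satisfy
$$\frac{2n\beta^2s^2}{\sinh(2n\beta^2(s^2T-u^2))}\ge\frac{2n\beta^2s_*^2}{\sinh(2n\beta^2s_*^2T)} .$$
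Multiplying the weight by a nondecreasing function cannot lower the average of a nondecreasing function. This proves (A.2). ∎

**Proof of Corollary 1.** The first claim follows from Proposition 1(a). For odd $L$,
$$\mathbb E[w^1w^2\mid W]=\frac{W^2-L}{L(L-1)}\ge-\frac1L ,$$
so $H_{\rm in}\le(1+1/L)H_{\rm out}$. The first bound now follows from $\gamma\le\ln(\kappa/\kappa_{\rm out})/\ln\kappa$.

If $s_*=0$, then $\gamma=0$. Otherwise, (A.1) and $s_*\le L^{-1/2}$ give $\kappa\ge\kappa_{\rm out}\ge(1-o(1))/(1-\Lambda)$. ∎

## Appendix B: Proofs

Constants $C,c$ depend only on $\alpha$ and the fixed parameters, except that $c$ in $N^{-c}$ may also depend on the exponent $\tau$ introduced below. "With high probability" means with probability tending to one. Set
$$\ell=\ln N,\qquad\delta=\ell\sqrt{K/N},\qquad f_N(y)=\frac1N\sum_iw_i\tanh(\beta w_i\cdot y).$$
We write (2.1) as
$$x_{t+1}=gf_N(x_t)+n_{t+1},$$
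where $n_{t+1}$ is conditionally centred and collects the spin noise and the Gaussian noise. We also put $n_0=\zeta_0/\sqrt N$. Since $\mathbb E|w\cdot y|^3\le C|y|^3$, the first two derivatives of $f$ are bounded uniformly in $K$.

Let $\mathcal E$ consist of the unit vectors $e_\mu$ with $\mu\notin S$, and $(e_\mu-e_\nu)/\sqrt2$ with distinct $\mu,\nu\in S$. Put $|x|_{\mathcal E}=\max_{e\in\mathcal E}|xe|$. Let $Q$ project $\mathbb R^K$ onto the span of $\mathbf 1_S$ and the coordinates outside $S$, so that $|x-xQ|\le C|x|_{\mathcal E}$.

For $e\in\mathcal E$, reflecting $w_i$ in $e^\perp$ either changes the sign of an outside weight or exchanges two inside weights. It therefore preserves the joint law of $(w_i,\sigma_{0,i})$. In particular,
$$e\cdot f(y)=0\ \text{ for }y\perp e,\qquad|e\cdot f(y)|\le C|e\cdot y|.\tag{B.1}$$

Lemmas 1 and 2 also hold for $K=L$, with the same proofs.

**Lemma 1 (Concentration).** *With high probability, the $N\times K$ weight matrix $\mathbf w$ has operator norm at most $C\sqrt N$, and every column of $n_t$, $t\le N$, has norm at most $\ell/\sqrt N$. Hence $|x_t|\le R$ for a constant $R$. Moreover, for all $|y|,|y'|\le R$,*
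$$|(f_N-f)(y)-(f_N-f)(y')|\le\delta|y-y'|+1/N.\tag{B.2}$$
*In particular, $x_{t+1}=gf(x_t)+O(\delta)$ for $t<N$.*

*Proof.* The norm bound is standard for matrices with independent, bounded, centred entries [14, Theorem 4.4.5]. The noise bound follows from Hoeffding's inequality and Gaussian tails.

For fixed $y,y'$ and a unit vector $u$, the variable $(u\cdot w)[\tanh(\beta w\cdot y)-\tanh(\beta w\cdot y')]$ has sub-exponential norm at most $C|y-y'|$. By Bernstein's inequality, its empirical mean deviates by more than $\delta|y-y'|/2$ with probability at most $2e^{-cK\ell^2}$. Take a union bound over $N^{-2}$-nets for $(y,y',u)$, which have $e^{CK\ell}$ points in all. Since $f_N$ and $f$ are $C$-Lipschitz, (B.2) follows. ∎

Define $\kappa_t^o=\max\{1,g_1H_{\rm out}(s_t)\}$ and $\kappa_t=\max\{\kappa_t^o,g_1H_{\rm in}(s_t)\}$, and set
$$d_t=\frac{\ell^3}{\sqrt N}\prod_{j<t}\Big(\kappa_j+\frac1\ell\Big),\qquad E_t=\ell^2\delta\prod_{j<t}\Big(\kappa_j^o+\frac1\ell\Big).$$
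Because $s_t$ converges exponentially, for $t=O(\ell)$ we have
$$d_t\asymp\ell^3N^{-1/2}\kappa^t,\qquad E_t\asymp\ell^2\delta\max\{1,\kappa_{\rm out}\}^t.$$
Fix a small $\tau\in(0,(1-\alpha)/2)$, and let $t_1\asymp\ell$ be the first time at which $d_t+E_t\ge N^{-\tau}$.

For $e\in\mathcal E$, write $\tilde x=x-(x\cdot e)e$ and
$$U_t^{a,e}=e\cdot[f_N(\tilde x_t^a)-f_N(y_t^a)].$$

**Lemma 2 (Linear regime).** *With high probability, for all $t\le t_1$, all $a$ and all $e\in\mathcal E$,*
$$|x_t|_{\mathcal E}\le d_t,\qquad|(x_t-y_t)Q|\le E_t+d_t,\tag{B.3}$$
$$|U_t^{a,e}|\le\ell(E_t+d_t)d_t.\tag{B.4}$$

*Proof.* Hoeffding's inequality gives (B.3) at $t=0$. Let $\mathcal G_t$ be the event that $\|\mathbf w\|\le C\sqrt N$ and that (B.3) holds up to time $t$. On this event $|x_t-y_t|\le C(E_t+d_t)$.

*Step 1: (B.4) on $\mathcal G_t$.* Fix $e$. Let $\tilde{\mathbb P}$ be the law of the weights and of the process when the spins are sampled using $\tilde x_j$ in place of $x_j$.

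Under $\tilde{\mathbb P}$, the evolution of $(\sigma_j,\tilde x_j)$ uses only the projected weights $\tilde w_i$. By the reflection symmetry, the signs of the $w_i\cdot e$ are therefore independent and uniform, even given this evolution, the $\tilde w_i$ and the $|w_i\cdot e|$. Now
$$U_t^{a,e}=\frac1N\sum_i(w_i\cdot e)\big[\tanh(\beta\tilde w_i\cdot\tilde x_t^a)-\tanh(\beta\tilde w_i\cdot y_t^a)\big].$$
On $\mathcal G_t$, the squares of the brackets sum to at most $CN(E_t+d_t)^2$, and this last inequality does not involve the signs. If $\mathcal B$ denotes the event that $\mathcal G_t$ holds and (B.4) fails for $(t,a,e)$, Hoeffding's inequality gives
$$\tilde{\mathbb P}(\mathcal B)\le2e^{-c\ell^2Nd_t^2}.$$

When the field on one spin is shifted from $h$ to $h+\Delta$, the likelihood ratio has second moment
$$\frac{\cosh(h+2\Delta)\cosh h}{\cosh^2(h+\Delta)}\le e^{\Delta^2}.$$
Here the shift is $\beta(w_i\cdot e)(x_j^a\cdot e)$, which is at most $Cd_j$ in modulus as long as (B.3) holds. By successive conditioning, the likelihood ratio $\mathcal Z_t=d\mathbb P/d\tilde{\mathbb P}$ up to time $t$ satisfies
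$$\tilde{\mathbb E}[\mathcal Z_t^2\mathbf 1_{\mathcal G_t}]\le\exp\Big(CN\sum_{j<t}d_j^2\Big)\le e^{C\ell Nd_t^2}.$$
Since $Nd_t^2\ge\ell^6$, Cauchy–Schwarz gives $\mathbb P(\mathcal B)\le e^{-\ell^2}$. This allows a union bound over $t,a,e$.

*Step 2: (B.3) at time $t+1$.* For each row we have the identity
$$e\cdot f_N(x_t^a)=e\cdot f_N(y_t^a)+U_t^{a,e}+h_e(x_t^a)\,x_t^a\cdot e,\tag{B.5}$$
where
$$h_e(x)=\frac\beta N\sum_i(w_i\cdot e)^2\int_0^1\operatorname{sech}^2\big(\beta w_i\cdot(\tilde x+p\,(x\cdot e)e)\big)\,dp .$$
The function $h_e$ is $C$-Lipschitz. Since $y_t$ is deterministic, Hoeffding's inequality shows that, up to $O(\ell/\sqrt N)$, the term $e\cdot f_N(y_t^a)$ vanishes and $h_e(y_t^a)$ equals $H_{\rm in}(s_t)$ or $H_{\rm out}(s_t)$. Thus
$$|x_{t+1}e|\le\kappa_td_t+C\ell(E_t+d_t)d_t+C\ell/\sqrt N\le d_{t+1}.$$

Next, Taylor's formula and (B.2) give
$$x_{t+1}-y_{t+1}=g(x_t-y_t)H(s_t)+q_t+n_{t+1}+O\big((E_t+d_t)^2\big),\tag{B.6}$$
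where $q_t=g(f_N-f)(y_t)$ has equal rows and $|q_t|\le C\delta$. Multiplying by $Q$ yields
$$|(x_{t+1}-y_{t+1})Q|\le(\kappa_t^o+CN^{-\tau})(E_t+d_t)+C\delta\le E_{t+1}+d_{t+1}.\qquad∎$$

Let $\hat f$ be defined as $f$, with the weights outside $S$ replaced by independent $\mathcal N(0,v)$ variables, and put $F=g\hat f$. Its first two derivatives are also bounded uniformly in $K$, and $\nabla\hat f(s\mathbf 1_S)=H(s)$. For $o$ supported outside $S$, Gaussian integration by parts gives
$$\hat f(s\mathbf 1_S+o)=B(s,|o|)\,s\mathbf 1_S+A(s,|o|)\,o.\tag{B.7}$$

**Lemma 3 (Gaussian replacement).** *For $|y|\le R$, we have $|f(y)-\hat f(y)|\le C\max_{\mu\notin S}y_\mu^2$.*

*Proof.* The two laws share their first three moments. Lindeberg's one-by-one replacement therefore changes $\mathbb E\operatorname{sech}^2(\beta w\cdot y)$, and each of the $L$ inside components of $f$, by $O(\sum_{\mu\notin S}y_\mu^4)$. For $\mu\notin S$, under either law, Taylor expansion in $w^\mu y_\mu$ shows that the $\mu$-th component equals $\beta vy_\mu\mathbb E\operatorname{sech}^2(\beta w\cdot y)+O(|y_\mu|^3)$. Summing the squared errors proves the claim. ∎

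Let $b$ be an $L\times K$ matrix supported outside $S$, whose rows are unit vectors summing to zero. By (B.7), the $F$-orbit $Y_j$ of $y_*+u_0b$ has rows $\hat s_j\mathbf 1_S+u_jb^a$, where $\hat s_0=s_*$ and
$$\hat s_{j+1}=g_0B(\hat s_j,u_j)\hat s_j,\qquad u_{j+1}=g_1A(\hat s_j,u_j)u_j .$$

**Lemma 4 (Loss of the mixture).** *Assume (M) and $\kappa_{\rm out}>1$. Let $c_0$ be a small constant, let $0<u_0<c_0$, and let $J$ be the first $j$ with $u_0\kappa_{\rm out}^j\ge c_0$. Then $0\le\hat s_j\le s_*$ and, uniformly in $u_0$,*
$$|Y_j-y_*|\le Cu_0\kappa_{\rm out}^j\quad(j\le J),\qquad|Y_j-u_*b|\le Ce^{-c(j-J)}\quad(j\ge J).$$
*Moreover $\|\nabla F(u_*b)\|=1$.*

*Proof.* On matrices with $x=xQ$, the Jacobian of $F$ at $y_*$ has norm $\kappa_{\rm out}$. Hence
$$|Y_{j+1}-y_*|\le(\kappa_{\rm out}+C|Y_j-y_*|)\,|Y_j-y_*|,\qquad u_{j+1}\ge(\kappa_{\rm out}-C|Y_j-y_*|)\,u_j .$$
The corrections form a geometric series with sum $O(c_0)$. Induction gives the first bound, together with $u_J\ge c$.

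For $y\ge0$ and any $u$ we have $0\le\mathbb E\tanh(y+uZ)\le\tanh y$, so $0\le\hat s_j\le s_*$. Also $uA(s,u)\le\sqrt v$, so $u_j$ is bounded. By (M) and compactness, $\hat s_j/u_j$ decreases by a fixed factor at every step. Thus $\hat s_j\le Cu_je^{-c(j-J)}$ for $j\ge J$. Since $g_1A(0,0)\ge\kappa_{\rm out}>1$, the sequence $u_j$ increases whenever it is small, and so it stays bounded below for $j\ge J$.

The map $u\mapsto g_1uA(0,u)=g_1\sqrt v\,\mathbb E[Z\tanh(\beta\sqrt v\,uZ)]$ is increasing and strictly concave. It is therefore a strict contraction in $\ln u$ on compact subsets of $(0,\infty)$, with fixed point $u_*$. The recursion for $u_j$ differs from it by $O(\hat s_j)$, which gives the second bound.

Finally, $\nabla\hat f(u_*b^a)$ equals $A(0,u_*)=1/g_1$ on the orthogonal complement of $b^a$, and has a smaller positive eigenvalue along $b^a$. As $\|g\|=g_1$, the last claim follows. ∎

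### Proof of Theorem 1(i)

Couple the two machines by using the same query, the same weights and Gaussian noises on $S$, and the same uniform variables to sample the spins. Lemma 2 applies to both.

Put $\epsilon_0=(\gamma-\alpha)/2$ and $\omega=N^{-\epsilon_0/3}$, and take $\tau<\epsilon_0/2$. By (2.2), $E_t\le N^{-\epsilon_0+o(1)}$ for $t\le t_*$. Hence $t_1=(1-2\tau+o(1))t_*$.

Let $\Delta_t=x_t-x_t^\circ$. We show by induction that, for $t\le t_1$ and for $e\in\mathcal E$ supported on $S$,
$$|\Delta_tQ|\le E_t+\omega d_t,\qquad|\Delta_te|\le\omega d_t.\tag{B.8}$$
Both bounds hold at $t=0$, and together they imply $|\Delta_t|\le C(E_t+\omega d_t)$. The first one propagates because
$$|\Delta_{t+1}Q|\le\kappa_t^o|\Delta_tQ|+CN^{-\tau}|\Delta_t|+C\delta .$$

For the second, subtract the identities (B.5) for the two machines. The linear term is at most $(\kappa_t+CN^{-\tau})\omega d_t$. There are three other contributions.

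- The difference between the two values of $h_e$ contributes at most $Cd_t|\Delta_t|$.
- Each $U_t^{a,e}$ is at most $2\ell E_td_t$. If $d_t\le E_t$, this is (B.4). Otherwise (B.1) and (B.2) bound it by $C\delta d_t$.
- Corresponding spins differ with probability at most $C|w_i\cdot\Delta_t^a|$. The difference of the noises along $e$ therefore has conditional variance at most $C|\Delta_t|/N$. By Bernstein's inequality it is at most $C\ell\sqrt{|\Delta_t|/N}+C\ell^2/N$, outside an event of probability $e^{-c\ell^2}$.

Each of these is $o(\omega d_t/\ell)$, because $\sqrt{E_t}\le N^{-c}\omega$, $d_t\ge\ell^3/\sqrt N$ and $N\omega d_t\ge N^{1/3}$. This proves (B.8), so $|\Delta_t|\le C\omega$ for $t\le t_1$.

After $t_1$ we use only $|\Delta_{t+1}|\le C|\Delta_t|+C\delta$. Over $3\tau t_*$ further sweeps this gives $|\Delta_t|\le N^{C\tau}\omega$. Choosing $\tau$ small completes the proof. ∎

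### Proof of Theorem 1(ii)

Here $\kappa_{\rm out}>1$. Fix
$$0<\epsilon_0<\min\Big\{\frac{1-\alpha}2,\ \frac{\alpha-\gamma}{2(1-\gamma)}\Big\}.$$
We have $d_t/E_t\asymp K^{-1/2}(\kappa/\kappa_{\rm out})^t$, and $\kappa_{\rm out}^{t_1}\le\sqrt{N/K}$. By (2.2), whatever the value of $\tau$,
$$\delta\le N^{-\epsilon_0},\qquad d_t\le N^{-\epsilon_0}E_t\quad(t\le t_1).$$

**Step 1: the state at time $t_1$.** We claim that, with high probability,
$$x_{t_1}=y_*+u_0b+O(u_0N^{-c}),\qquad u_0\asymp\sqrt{K/N}\,\kappa_{\rm out}^{t_1}=N^{-\tau+o(1)},\tag{B.9}$$
where $b$ is as in Lemma 4 and $\max_{a,\mu}|b^a_\mu|\le N^{-\epsilon_0/2}$.

The part $x_{t_1}-x_{t_1}Q$ is $O(d_{t_1})$. For the rest, project (B.6) on the eigenspaces of its linear part. In each of them the accumulated remainder is $O(E_{t_1}^2)$.

- The components common to all modules grow at a limiting rate at most $\kappa_{\rm out}g_0/g_1<\kappa_{\rm out}$, from sources of size $O(\delta)$.
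- The differences between modules along $\mathbf 1_S$ grow at a limiting rate at most $\kappa_{\rm out}$. Their sources have size $O(\ell/\sqrt N)$, because $Pq_t=0$ and all modules receive the same query.

All these terms, as well as $y_{t_1}-y_*$, are $O(u_0N^{-c})$. What remains is
$$Px_{t_1}^{\rm out}=\sum_{j\le t_1}\pi_j\nu_j+O(E_{t_1}^2),\qquad\nu_j=Pn_j^{\rm out},\qquad\pi_j=\prod_{j\le k<t_1}g_1H_{\rm out}(s_k)\asymp\kappa_{\rm out}^{t_1-j},$$
where "out" denotes the columns outside $S$.

Given the past, the spin noises of different modules are independent, and their fields are within $CE_j$ of $y_{j-1}$. Consequently
$$\mathbb E[\nu_j\nu_j^{\mathsf T}\mid\text{past}]=\frac KN\big(c_jP+O(E_j)\big),\qquad c\le c_j\le C,$$
the lower bound being supplied by the Gaussian noise.

The entries of $\nu_j\nu_j^{\mathsf T}$ have conditional variance $O(K/N^2)$, since $|\mathbf w\mathbf w^{\mathsf T}|^2\le CKN^2$. The entries of $\nu_j\nu_k^{\mathsf T}$, $j\ne k$, have second moment $O(K/N^2)$, since each row of $\nu_j$ has conditional covariance at most $(C/N)I$. Define $u_0$ by
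$$\frac L{L-1}u_0^2=\frac KN\sum_j\pi_j^2c_j .$$
By Markov's inequality, $b'=Px_{t_1}^{\rm out}/u_0$ satisfies $b'b'^{\mathsf T}=\frac L{L-1}P+O(N^{-c})$. Set
$$b=\sqrt{\tfrac L{L-1}}\,(b'b'^{\mathsf T})^{-1/2}b',$$
with the inverse taken on the range of $P$. Its rows are unit vectors summing to zero, and its entries are $O(d_{t_1}/u_0)$. This proves (B.9).

**Step 2: leaving the mixture.** Take $Y_j$ and $J\le C\tau\ell$ from Lemma 4. By (B.1) and Lemma 1, $|x_{t+1}|_{\mathcal E}\le C|x_t|_{\mathcal E}+C\delta$. For $\tau$ small enough it follows that
$$|x_{t_1+j}|_{\mathcal E}\le N^{C\tau-\epsilon_0}\le N^{-\epsilon_0/2}\qquad(j\le J).$$
In this range Lemma 3 gives $x_{t+1}Q=F(x_tQ)+O(N^{-\epsilon_0/2})$. Hence $D_j=|x_{t_1+j}Q-Y_j|$ satisfies
$$D_{j+1}\le\big(\kappa_{\rm out}+Cu_0\kappa_{\rm out}^j+CD_j\big)D_j+CN^{-\epsilon_0/2}.\tag{B.10}$$
Take also $\tau<\epsilon_0/4$. Induction then gives
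$$D_j\le C\kappa_{\rm out}^j\big(u_0N^{-c}+N^{-\epsilon_0/2}\big)\le N^{-c'}\qquad(j\le J)$$
for some $c'>0$.

**Step 3: remaining inactive.** For $j\ge J$, put $D'_j=|x_{t_1+j}-Y_j|$. The squared outside entries of $x_{t_1+j}$ are at most $CN^{-\epsilon_0}+2D_j'^2$. Lemmas 1, 3 and 4 give
$$D'_{j+1}\le\big(1+Ce^{-c(j-J)}+CD'_j\big)D'_j+CN^{-\epsilon_0}.$$
Choose $0<c_1<\epsilon_0$ with $D'_J\le N^{-c_1}$. By induction, $D'_j\le CN^{-2c_1/3}$ for $j-J\le N^{c_1/3}$, since the sum of the $D'_j$ over this range remains $o(1)$.

For a small $\epsilon>0$, the state $x_t$ is therefore polynomially close to $y_t$ for $t\le t_1$, and to $Y_{t-t_1}$ for $t_1\le t\le N^\epsilon$. On $S$, these matrices have equal entries, which are at most $\sqrt{v/L}$ and decay exponentially after time $t_1+J=O(\ell)$. Outside $S$, their entries are $O(N^{-\epsilon_0/2})$. Together with Lemma 4, this gives all the claims. ∎

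### Proof of Proposition 2

Since $\gamma>0$, we have $\kappa=\kappa_{\rm in}>\max\{1,\kappa_{\rm out}\}$. Consider first the machine with $K=L$. In (B.6), every eigenspace other than that of the matrices with zero row and column sums has a limiting rate smaller than $\kappa$. Hence
$$x^\circ_{t_1}=y_*+\varepsilon\,(G_N+o(1)),\qquad\varepsilon=N^{-1/2}\prod_{k<t_1}g_1H_{\rm in}(s_k),$$
where
$$G_N=\sum_{j\le t_1}\frac{\sqrt N\,Pn_jP}{\prod_{k<j}g_1H_{\rm in}(s_k)} .$$

For fixed $j$, the conditional central limit theorem applies to $\sqrt N\,n_j$, with a deterministic limiting covariance. The second moments of the terms of $G_N$ decay geometrically. So $G_N$ converges in law to a Gaussian matrix. Thanks to $\zeta_0$, this matrix has full support among those with zero row and column sums. In particular, for every $\vartheta'>0$, the event $|G_N-P|<\vartheta'$ has probability bounded away from zero.

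On this event, compare the process with the $gf$-orbit $Y_j\in\mathcal Y$ of $y_*+\varepsilon P$, up to the first $J$ with $\varepsilon\kappa^J\ge c_0$. The estimates of Lemma 4 and (B.10) apply with $\kappa$ in place of $\kappa_{\rm out}$, with $p-q$ in place of $u$, and with forcing $O(\delta)=o(\varepsilon)$. They show that $Y_J$ lies in a fixed compact subset of $\mathcal Y\cap\{p>q\}$ close to $y_*$, and that
$$|x^\circ_{t_1+J}-Y_J|\le C\vartheta'+o(1).$$

The basin of $x_*$ is open. For small $\vartheta'$, the process therefore enters any prescribed ball around $x_*$ by time $t_*+O(1)$. On a small enough ball $gf$ is a contraction, uniformly in $K$, and by Lemma 1 the process stays there. Theorem 1(i) places $x_t$ in such a ball at time $\lfloor(1+\epsilon)t_*\rfloor$, where we may assume $\epsilon<1/2$. The contraction and Lemma 1 then give the claim.

For $L=2$, the matrix $G_N$ is a multiple of $P$, and its sign is reversed by exchanging the modules. Its modulus lies in a compact subset of $(0,\infty)$ with probability arbitrarily close to one, so the same argument gives probability tending to one. ∎

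### Proof of Theorem 2

We use the bound $\|\nabla f(y)\|\le\beta\operatorname{sech}^2(\beta\min_w|w\cdot y|)$, valid for $r=1$.

**(a)** In (4.1) we have $0<h\le5/4$. Hence
$$\kappa_{\rm in}>\kappa_{\rm out}\ge\tfrac{75}{16}\operatorname{sech}^2(5/4)>1,$$
so $0<\gamma<1$. The case $\alpha>\gamma$ follows from Corollary 1, since $\theta>3^{-1/2}$.

For $\alpha<\gamma$ we verify the hypothesis of Proposition 2. Put $\Sigma=p+2q$, $D=p-q$ and $T(y)=\tanh5y$. On $\mathcal Y$, the map $gf$ reads
$$\Sigma'=\tfrac18\big[3T(\Sigma)+2T(p)-T(p-2q)\big],\qquad D'=\frac54\,\frac{\sinh10D}{\cosh10D+\cosh10q}.$$
The region $0\le\Sigma\le3/4$, $0<D\le5/4$ is invariant, because $T(p-2q)\le T(2p)\le2T(p)$ there. It contains all points near $y_*$ with $p>q$.

If $D\le3/4$, then $|q|\le1/4$ and $\cosh10q<6.2$. For $0<y\le7.5$ we have
$$y\coth y+6.2\,\frac{y}{\sinh y}\le11.2,$$
as is seen from $y\coth y\le1+y$ by treating $y\le4$ and $y\ge4$ separately. Thus $D'\ge1.1D$. If instead $D\ge3/4$, then $|q|\le D/3$ and $D'\ge1.24$.

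So eventually $D\ge1.24$. From then on $p\ge0.82$, and $\Sigma'\ge(3T(\Sigma)+0.99)/8$. Successive iterates of $\Sigma$ therefore exceed $0.12$, $0.32$ and $0.46$. The orbit enters the convex invariant set
$$0.46\le\Sigma\le0.75,\qquad1.24\le D\le1.25 .$$
On this set $p\ge0.98$ and $\min_w|w\cdot x^a|=\Sigma$. The Jacobian of $gf$ there has norm at most $\frac{25}4\operatorname{sech}^2(2.3)<1/4$. The set thus contains a unique fixed point, which is attracting and has $p\ge0.98>\theta$.

**(b)** For large $\beta$,
$$\kappa_{\rm in}=\beta g_1>\kappa_{\rm out}=\tfrac12\beta g_1\big(1+\operatorname{sech}^2(2\beta s_*)\big)>1,$$
so $0<\gamma<1$. With $\Sigma=p+q$ and $D=p-q$, the map on $\mathcal Y$ is
$$\Sigma'=g_0\tanh\beta\Sigma,\qquad D'=g_1\tanh\beta D.$$
Its positive fixed point attracts all points with $\Sigma,D>0$. As $\beta\to\infty$, this point tends to the label code $(p,q)=(1,-\lambda)$, and the norm of the Jacobian there tends to zero. Proposition 2 settles the case $\alpha<\gamma$.

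Now let $\alpha>\gamma$. The function $k(y)=\mathbb E\operatorname{sech}^2(\beta(y+uZ))$ is maximal at zero, and $\mathbb P(W=0)=1/2$. So $B\le\beta k(0)\le2A$, and (M) holds because $g_1>2g_0$.

By Theorem 1(ii), for $\vartheta<1/2$ no label code is approached up to some time $t_2=O(\ell)$. By its proof, we may choose $t_2$ so that $x_{t_2}=u_*b+o(1)$.

Given the weights, $x_t$ is a Markov chain with invariant density proportional to $e^{-\beta N\Phi_N}$, where
$$\Phi_N(x)=\tfrac12\operatorname{tr}(x^{\mathsf T}g^{-1}x)-\frac1{\beta N}\sum_{a,i}\ln\big(2\cosh(\beta w_i\cdot x^a)\big).$$
By (B.2), on bounded sets $\Phi_N$ is uniformly within $o(1)$ of its expectation $\Phi$. The Lipschitz constant of $\Phi$ on such sets does not depend on $\beta$. At a label code, $\Phi\ge-1-2\beta^{-1}\ln2$. On the other hand, by Lemma 3 and the definition of $u_*$,
$$\Phi(u_*b)=\min_{u\ge0}\Big[\frac{u^2}{g_1}-\frac2\beta\mathbb E\ln\big(2\cosh(\beta uZ)\big)\Big]+o(1)\le-\frac{2g_1}\pi+o(1).$$

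Put $\Gamma=2g_1/\pi-1$, which is positive by the assumption on $\lambda$. Let $\mathcal A$ be the union of the balls of radius $\vartheta$ around the label codes. For small $\vartheta$ and large $\beta$, with high probability,
$$\inf_{\mathcal A}\Phi_N\ge-1-\Gamma/3,\qquad\Phi_N(x_{t_2})\le-1-2\Gamma/3.\tag{B.11}$$

The Gaussian noise bounds the density of $x_{t_2}$ by $(CN)^K$. On the second event in (B.11), this density is thus dominated by the invariant density
$$(CN)^Ke^{-\beta N(1+2\Gamma/3)}e^{-\beta N\Phi_N},$$
and the domination persists at all later times. Since $\operatorname{vol}(\mathcal A)\le CK^2$, for each $t\ge t_2$ the probability that (B.11) holds and $x_t\in\mathcal A$ is at most
$$CK^2(CN)^Ke^{-\beta N\Gamma/3}.$$
As $K\ln N=o(N)$, a union bound over $t\le e^{cN}$, with $c<\beta\Gamma/3$, completes the proof. ∎
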